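# A Logarithmic Antenna Threshold for Uniform Compressive Estimation of Linearly Sparse MIMO-OFDM Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A MIMO-OFDM channel with $N_T$ transmit antennas and $L$ resolvable delays has $N=N_TL$ coefficients per receive direction. This paper asks how many nonzero coefficients can be handled, uniformly over all supports, when the number of pilot tones is a fixed fraction (less than one) of $N$. Let $\Lambda=1+(\log L)/N_T$. For every choice of tones and training vectors, the restricted isometry property (RIP) with parameter $0.3$ can hold only up to order $O(N\Lambda^{-0.3})$. Moreover, at any training energy, the worst-case squared error of every estimator on compressible channels is $\Omega(\Lambda^{0.3})$ times the noiseless optimum for unstructured measurements. Conversely, if $N_T$ exceeds a constant and there are enough subcarriers, nearly equispaced tones with screened random binary training achieve RIP order $\Omega(N/(\Lambda\log 2\Lambda))$. In this regime, RIP order proportional to $N$ is therefore attainable if and only if $N_T=\Omega(\log L)$.**

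***Index Terms*—Channel estimation, lower bounds, MIMO-OFDM systems, restricted isometry property**

## I. Introduction

A multiple-input multiple-output (MIMO) link that uses orthogonal frequency-division multiplexing (OFDM) learns its channel from training vectors sent on pilot tones. With $N_T$ transmit antennas and $L$ resolvable delays, least-squares estimation needs $N=N_TL$ pilots [1]. Compressive methods need fewer when the channel is nearly sparse in angle and delay [2].

Shakeri and Bajwa [3] proposed a design in which all antennas share a deterministic set of tones, given by the values of a polynomial, and transmit independent random signs. Their condition for the restricted isometry property (RIP) of order $2S$ requires at least a constant times $S^2N_T\log N_0$ pilots, where $N_0$ is the number of subcarriers. They single out the factor $N_T$ as a drawback.

The natural benchmark is an unstructured Gaussian matrix, which needs $O(S\log(eN/S))$ rows [4, Ch. 9]. In particular, any fixed fraction of $N$ rows then handles sparsity proportional to $N$. We determine when OFDM pilots can do the same. The answer depends on

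$$\Lambda\triangleq 1+\frac{\log L}{N_T}.$$

Our first contribution is a lower bound for all tones and all training vectors. If the number of pilots is at most $(1-\eta)N$, with $\eta>0$ fixed, then some channel with effectively $O(N\Lambda^{-0.3})$ significant coefficients produces no output at all. Our second contribution is a design with deterministic tones and binary training. Given any fixed fraction of $N$ pilots, enough subcarriers to hold them, and at least a constant number of antennas, it has RIP order $\Omega(N/(\Lambda\log2\Lambda))$. The two bounds locate the threshold for linear sparsity at $N_T\asymp\log L$.

As for earlier work, the RIP bounds for random pilots [2] and random block-diagonal matrices [5] lose polylogarithmic factors in $N$. The recent bound of Burstein, Iosevich and Krause [6] for subsampled flat unitary matrices gives order $N/(\log N\log\log N)$ at a fixed sampling fraction. Our bound replaces $\log N$ by $\Lambda$, which is bounded above the threshold. Its proof uses a vector-valued form of the multiscale descent argument of [6], where a version in $L^q$ is also described.

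The lower bounds in [7], [8] concern randomly chosen rows. For arbitrary rows of a Walsh matrix, a logarithmic loss follows from an argument of Bourgain that finds cosets in dense sets [9, Appendix]. For scalar trigonometric systems, Hilbert cubes are a known obstruction to the equivalence of $L^1$ and $L^2$ norms [10], and a related obstruction to universal sampling appears in [11]. We use the cube idea as well. The new step in our lower bound reduces an arbitrary multi-antenna design to a set of frequencies whose density is exponentially small only in $N_T$. The construction shows that the resulting threshold is correct.

A similar threshold is known for the expansion of abelian lifts of graphs [12]. All our results concern uniform guarantees; for random supports, subsampled Fourier matrices already allow linear sparsity [13].

*Notational Convention:* We write $e(x)=e^{j2\pi x}$, $\langle\mathbf a,\mathbf b\rangle=\mathbf b^H\mathbf a$ and $\mathbb Z_L=\mathbb Z/L\mathbb Z$. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix. The space of vectors supported on $T$ is $\mathbb C^T$. Logarithms are natural, and $L\ge2$. The constants $c,C$ may change from line to line.

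## II. System Model

We use the angle-delay model of [3]. Its angles of arrival are estimated separately, so we consider one of them. A *channel* is a vector $\mathbf h\in\mathbb C^N$ consisting of taps $\mathbf h_0,\dots,\mathbf h_{L-1}\in\mathbb C^{N_T}$. The entry $h_{i\ell}$ belongs to transmit angular bin $i$ and delay $\ell$. The frequency response is

$$\mathbf h(\theta)=\sum_{\ell=0}^{L-1}\mathbf h_\ell\,e(-\ell\theta).$$

For every integer $K\ge L$, Parseval's identity gives

$$\sum_{k=0}^{K-1}\|\mathbf h(k/K)\|^2=K\|\mathbf h\|^2.\tag{1}$$

A *design* consists of $N_{tr}$ pilot frequencies $\theta_p=n_p/N_0$ and training vectors $\widetilde{\mathbf x}_p\in\mathbb C^{N_T}$. The receiver observes $\mathbf X\mathbf h+\sigma\mathbf z$, where

$$(\mathbf X\mathbf h)_p=\widetilde{\mathbf x}_p^T\mathbf A_T^*\,\mathbf h(\theta_p),\qquad p=1,\dots,N_{tr}.\tag{2}$$

Here $\mathbf A_T$ is the unitary array response matrix, $\mathbf z$ is white Gaussian noise, and $\sigma^2$ is inversely proportional to the training energy. We call $\mathbf h$ a *null channel* if $\mathbf X\mathbf h=\mathbf 0$.

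In our lower bounds the $\theta_p$ may be arbitrary real numbers and may repeat. This covers unequal pilot powers, any number of subcarriers, and training spread over several OFDM symbols.

**Definition 1** (Compressible channels)**.** For $r>0$ and $0<s\le1$, let $\mathcal H(r,s)$ be the set of channels whose $m$-th largest coefficient has magnitude at most $rm^{-1/s}$ for every $m$.

## III. Compressive Channel Estimation

**Definition 2** (Restricted isometry property)**.** The matrix $\mathbf X$ is RIP$(S,\delta)$ if $\big|\|\mathbf X\mathbf h\|^2-\|\mathbf h\|^2\big|\le\delta\|\mathbf h\|^2$ for every $\mathbf h$ with at most $S$ nonzero entries.

The estimation guarantee of [3] is derived from RIP$(2S,0.3)$. We need one standard consequence of this condition [4, Thm. 6.12]. For every $\mathbf h$, any minimizer $\widehat{\mathbf h}$ of the $\ell_1$-norm subject to $\mathbf X\widehat{\mathbf h}=\mathbf X\mathbf h$ satisfies

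$$\|\widehat{\mathbf h}-\mathbf h\|\le CS^{-1/2}\min_{\mathbf g\ S\text{-sparse}}\|\mathbf h-\mathbf g\|_1,\tag{3}$$

with an absolute constant $C$. For a null channel the minimizer is zero. Hence RIP$(2S,0.3)$ implies

$$S\le C^2\,\|\mathbf h\|_1^2/\|\mathbf h\|^2\quad\text{for every null channel }\mathbf h\ne\mathbf 0.\tag{4}$$

## IV. Selection of Pilot Tones and Design of the Training Sequence

Fix $\rho,\delta\in(0,1)$ and suppose that $\rho N\le N_{tr}\le N_0$. Set

$$\beta=\delta/8,\qquad\kappa=\lceil200/\delta\rceil,\qquad K=\kappa L,\qquad t=N_{tr}/K.$$

Note that $t\ge\rho N_T/\kappa$.

### A. Selection of Pilot Tones

All antennas use the distinct, nearly equispaced tones

$$n_p=\lfloor(p-1)N_0/N_{tr}\rfloor,\qquad p=1,\dots,N_{tr}.\tag{5}$$

For $0\le k<K$, *cell* $k$ consists of the pilots with $\theta_p\in[k/K,(k+1)/K)$. Since $(p-2)/N_{tr}<\theta_p\le(p-1)/N_{tr}$, the number $t_k$ of pilots in cell $k$ satisfies $|t_k-t|\le2$.

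### B. Training Sequence Design

Every training symbol is $\pm N_{tr}^{-1/2}$, so the total energy is $N_T$, as in [3]. Let $\mathbf E_k$ be the $t_k\times N_T$ matrix of signs used in cell $k$, and put

$$\mathbf G_k=t^{-1/2}\mathbf E_k\mathbf A_T^*,\qquad\mathbf W_k=\mathbf G_k^H\mathbf G_k-\mathbf I.$$

The design has two further parameters, $S_0=\lfloor\varepsilon_0N_T\rfloor$ and $B\ge1$. The constants $\varepsilon_0$ and $B$ depend only on $\rho,\delta$ and are fixed in Lemma 3.

We say that cell $k$ *accepts* $\mathbf u\in\mathbb C^{N_T}$ if

$$|\mathbf y^H\mathbf W_k\mathbf y|\le\beta\|\mathbf y\|^2\quad\text{whenever }\mathbf y\in\mathbb C\mathbf u+\mathbb C^T,\ |T|\le S_0.\tag{6}$$

Otherwise it *rejects* $\mathbf u$. The cell is *admissible* if it accepts $\mathbf 0$ and $\|\mathbf W_k\|\le B$.

**Algorithm 1** Nearly equispaced tones with screened binary training

1. Select the tones (5) and divide them into $K$ cells.
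2. Independently in each cell, draw independent uniform signs $\mathbf E_k$.
3. Redraw the signs of each inadmissible cell until it is admissible.
4. Transmit the signs with amplitude $N_{tr}^{-1/2}$.

Testing a cell takes at most $2^{N_T}+1$ eigenvalue computations. This number is polynomial in $L$ when $N_T=O(\log L)$. For larger arrays, we will see that Step 3 can be omitted.

## V. Main Results and Discussion

### A. A Lower Bound for Every Design

Throughout this subsection, $\eta\in(0,1)$ is fixed and the design is arbitrary, subject to $N_{tr}\le(1-\eta)N$. Constants depend only on $\eta$.

For $n\in\mathbb Z_L$, define the modulation $(\mathbf M_n\mathbf h)_\ell=e(n\ell/L)\mathbf h_\ell$. Its response is $\mathbf h(\theta-n/L)$. Let $V_J$ be the space of channels $\mathbf v$ with $\mathbf v(m/L)=\mathbf 0$ unless $m$ is congruent modulo $L$ to an integer in $[-J,J]$.

We first show that many modulations of a single narrowband channel are close to null channels.

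**Lemma 1.** *Let $d\ge1$ be an integer and $J=\lceil2d/\eta\rceil$. There exist $\mathbf v\in V_J$ with $\|\mathbf v\|\le1$, a set $A\subset\mathbb Z_L$ with $|A|\ge L\exp(-C_1N_Td^2)$, and channels $\mathbf u^{(n)}$, $n\in A$, such that*

$$\mathbf X\mathbf M_n\mathbf u^{(n)}=\mathbf 0,\qquad\|\mathbf u^{(n)}\|\ge\sqrt\eta/2,\qquad\|\mathbf u^{(n)}-\mathbf v\|\le2^{1-d}.$$

*Proof:* Put $b=\lceil\eta L/(2d)\rceil$ and $D=d(b-1)<\eta L/2$. Let $U$ be the space of null channels whose last $D$ taps vanish. Then

$$\dim U\ge N_T(L-D)-N_{tr}\ge\eta N/2.$$

Let $\mu_n$ be the squared operator norm of the map $\mathbf g\mapsto L^{-1/2}\mathbf g(n/L)$ on $U$. By (1), $\mu_n\le1$, and the squared Frobenius norms of these $L$ maps sum to $\dim U$. Each map has rank at most $N_T$, so $\sum_n\mu_n\ge\eta L/2$. Consequently, at least $\eta L/4$ values of $n$ have $\mu_n\ge\eta/4$.

Let $w$ be the $d$-fold convolution of the uniform probability distribution on $\{0,\dots,b-1\}$. It is supported on $\{0,\dots,D\}$, and its response satisfies $w(0)=1$ and $|w(\theta)|\le1$. Since $J\ge L/b$,

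$$|w(m/L)|\le\Big(\frac{L}{2b|m|}\Big)^d\le2^{-d}\qquad\text{for }J<|m|\le L/2.\tag{7}$$

For each $n$ with $\mu_n\ge\eta/4$, choose a unit vector $\mathbf g\in U$ attaining $\mu_n$. Let $\mathbf u^{(n)}$ be the convolution of $w$ with $\mathbf M_{-n}\mathbf g$ in the delay variable. Its delays lie in $\{0,\dots,L-1\}$, and

$$\mathbf u^{(n)}(\theta)=w(\theta)\,\mathbf g(\theta+n/L).$$

The response of $\mathbf M_n\mathbf u^{(n)}$ is thus a scalar multiple of $\mathbf g(\theta)$ at every $\theta$. By (2), it is a null channel. By (1), $\eta/4\le\|\mathbf u^{(n)}\|^2\le1$, where the lower bound uses only the term $\theta=0$. By (1) and (7), $\mathbf u^{(n)}$ is within $2^{-d}$ of its orthogonal projection onto $V_J$.

The real dimension of $V_J$ is at most $2(2J+1)N_T$. Its unit ball therefore contains a $2^{-d}$-net with at most $(3\cdot2^d)^{2(2J+1)N_T}$ points. Assign each projection to a nearest net point. Let $\mathbf v$ be the most frequently used point and $A$ the set of indices assigned to it. ■

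The next lemma is the cube lemma of [14], with short linear relations among the generators excluded.

**Lemma 2.** *Let $A\subset\mathbb Z_L$ have density $\alpha$, and let $q,J,d$ be positive integers with*

$$F\triangleq q^2(2q+1)^d(4J+1)\le(\alpha/2)^{2^d}L.\tag{8}$$

*Then there exist $a_0,a_1,\dots,a_d\in\mathbb Z_L$ such that:*

*(a) $n(\omega)\triangleq a_0+\sum_{i=1}^d\omega_ia_i$ lies in $A$ for every $\omega\in\{0,1\}^d$;*

*(b) if $c_1,\dots,c_d\in\{-q,\dots,q\}$ are not all zero, then $\sum_{i=1}^dc_ia_i$ is not congruent to an integer in $[-2J,2J]$.*

*Proof:* Starting from $A_0=A$, we construct sets $A_i=A_{i-1}\cap(A_{i-1}-a_i)$ of density at least $2(\alpha/2)^{2^i}$.

At step $i$, forbid every $a$ that satisfies $ca+\sum_{k=1}^{i-1}c_ka_k\equiv m$ for some integers $1\le c\le q$, $|c_k|\le q$ and $|m|\le2J$. Each such congruence has at most $q$ solutions. So at most $F\le|A_{i-1}|/2$ values are forbidden.

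We have $\sum_a|A_{i-1}\cap(A_{i-1}-a)|=|A_{i-1}|^2$, and the forbidden values contribute at most half of this sum. Some allowed $a_i$ therefore gives $|A_i|\ge|A_{i-1}|^2/(2L)$, as required.

Any $a_0\in A_d$ satisfies (a). Property (b) follows by considering the last nonzero $c_i$, after changing all signs if necessary. ■

We now add the null channels along a cube.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that every design with $N_{tr}\le(1-\eta)N$ has a null channel $\mathbf h\ne\mathbf 0$ with*

$$\|\mathbf h\|_1^2\le C_\eta N\Lambda^{-0.3}\|\mathbf h\|^2.\tag{9}$$

*Consequently, RIP$(2S,0.3)$ implies $S=O_\eta(N\Lambda^{-0.3})$. Further, for every estimator and all $\sigma\ge0$, $r>0$ and $0<s\le1$,*

$$\sup_{\mathbf h\in\mathcal H(r,s)}\mathbb E\|\widehat{\mathbf h}-\mathbf h\|^2\ge C_\eta^{-1}\,r^2N^{1-2/s}\Lambda^{0.3}.\tag{10}$$

*Proof:* The function $\varphi(x)=|1+e(x)|/\sqrt2$ has mean $2\sqrt2/\pi$. This is less than $2^{-0.151}$, because $\log_2(\pi^2/8)=0.3029\ldots$. By uniform approximation, there is a real trigonometric polynomial $P\ge\varphi$ with mean at most $2^{-0.151}$. Its degree $q$ is an absolute constant.

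Choose $C_2$ so large that, for every $d\ge1$, the inequality

$$C_2N_Td^22^d\le\log L\tag{11}$$

implies (8) for the set $A$ and the integer $J$ of Lemma 1. This is possible because $\log F\le Cd$ and $\log(2/\alpha)\le CN_Td^2$.

Let $d$ be the largest positive integer satisfying (11). If there is none, or if $2^{1-d}+2^{1-d/2}>\sqrt\eta/4$, then $\Lambda$ is bounded in terms of $\eta$. In that case (9) holds for any nonzero null channel, by Cauchy–Schwarz.

Otherwise, apply Lemmas 1 and 2 and define

$$\mathbf h=2^{-d/2}\sum_\omega\mathbf M_{n(\omega)}\mathbf u^{(n(\omega))},\qquad\mathbf h'=2^{-d/2}\sum_\omega\mathbf M_{n(\omega)}\mathbf v.$$

Then $\mathbf h$ is null and $\|\mathbf h-\mathbf h'\|\le2^{1-d/2}$. By (b), the sets $n(\omega)+[-J,J]$ are disjoint in $\mathbb Z_L$. The summands of $\mathbf h'$ are therefore orthogonal, so $\|\mathbf h'\|=\|\mathbf v\|$ and

$$\|\mathbf h\|\ge\sqrt\eta/2-2^{1-d}-2^{1-d/2}\ge\sqrt\eta/4.\tag{12}$$

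To bound the $\ell_1$-norm, observe that the sum over the cube factors:

$$\mathbf h'_\ell=\mathbf v_\ell\,e(a_0\ell/L)\prod_{i=1}^d\frac{1+e(a_i\ell/L)}{\sqrt2}.$$

Fourier inversion and Cauchy–Schwarz give $\|\mathbf v_\ell\|\le\sqrt{(2J+1)/L}$. Hence

$$\|\mathbf h'\|_1\le\sqrt{(2J+1)N}\cdot\frac1L\sum_{\ell=0}^{L-1}\prod_{i=1}^dP(a_i\ell/L)\le\sqrt{(2J+1)N}\;2^{-0.151d}.$$

In the last step we expanded the product; by (b), only the product of the constant terms survives the average over $\ell$. Since $\|\mathbf h-\mathbf h'\|_1\le\sqrt N\,2^{1-d/2}$, it follows from (12) that

$$\|\mathbf h\|_1^2/\|\mathbf h\|^2\le CN\,d\,2^{-0.302d}.$$

Maximality of $d$ gives $\Lambda\le Cd^22^d$. As $d^{1.6}2^{-0.002d}$ is bounded, this proves (9). The RIP assertion follows from (4).

For (10), rescale $\mathbf h$ so that $\|\mathbf h\|_1=rN^{1-1/s}$. Its $m$-th largest magnitude is at most $\|\mathbf h\|_1/m\le rm^{-1/s}$, so $\pm\mathbf h\in\mathcal H(r,s)$. These two channels give identically distributed observations. Since

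$$\tfrac12\big(\|\widehat{\mathbf h}-\mathbf h\|^2+\|\widehat{\mathbf h}+\mathbf h\|^2\big)\ge\|\mathbf h\|^2,$$

one of them incurs mean squared error at least $\|\mathbf h\|^2$. Now apply (9). ■

### B. Restricted Isometry of the Proposed Design

We return to the design of Section IV. Constants now depend only on $\rho$ and $\delta$, unless stated otherwise. We begin with a single cell.

**Lemma 3.** *There exist $\varepsilon_0,a>0$ and $B,C\ge1$ such that the following holds for $N_T\ge C$. Before screening, each cell is inadmissible with probability at most $e^{-aN_T}$. After screening, each cell rejects any fixed vector with probability at most $e^{-aN_T}$.*

*Proof:* We use the following standard bound [15, Thm. 4.6.1]. Let $\mathbf E$ be a matrix of independent uniform signs with $m$ rows, and fix a real subspace of dimension $n$. With probability at least $1-2e^{-x^2}$, every unit vector $\mathbf y$ in that subspace satisfies $\big|\|\mathbf E\mathbf y\|-\sqrt m\big|\le C_0(\sqrt n+x)$, where $C_0$ is absolute.

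If $U$ is a complex subspace of dimension at most $n$, the real and imaginary parts of $\mathbf A_T^*U$ span a real subspace of dimension at most $2n$. Since $\mathbf E_k$ is real, with the same probability all unit vectors $\mathbf y\in U$ satisfy

$$\big|\|\mathbf G_k\mathbf y\|-1\big|\le\frac2t+\frac{C_0(\sqrt{2n}+x)}{\sqrt t}.\tag{13}$$

Put $a=\frac12\varepsilon_0\log(e/\varepsilon_0)$ and $x^2=4aN_T$. Recall that $t\ge\rho N_T/\kappa$. For $n=S_0+1$, the right side of (13) is at most $\beta/3$ once $\varepsilon_0$ is small and $N_T$ is large. This implies the inequality in (6) on $U$.

There are at most $e^{2aN_T}$ sets $T$ of size $S_0$. An unscreened cell therefore rejects a fixed vector with probability at most $2e^{-2aN_T}$. Taking $n=N_T$ in (13) gives $\|\mathbf W_k\|\le B$ for a constant $B$, except with probability $2e^{-4aN_T}$.

Thus a cell is inadmissible with probability at most $4e^{-2aN_T}$, which is at most $\min\{1/2,e^{-aN_T}\}$ for large $N_T$. Screening conditions on admissibility, so it at most doubles the rejection probability. ■

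Write $\mathbf f[k]=K^{-1/2}\mathbf f(k/K)$, so that $\sum_k\|\mathbf f[k]\|^2=\|\mathbf f\|^2$. Call a channel *$\varepsilon$-light* if each of its angular bins has at most $\varepsilon L$ nonzero coefficients.

The next lemma shows that the response of every light channel is close to a sequence of accepted vectors. This holds even if the channel is chosen after the training is known. The method of recording corrections and paying for all scales with one potential follows [6].

**Lemma 4.** *For every $\tau\in(0,1)$ there exist $c_1,C>0$, depending only on $\rho,\delta,\tau$, with the following property. Let $N_T\ge C$ and $\varepsilon=c_1/(\Lambda\log2\Lambda)$. With probability at least $1-1/L$ over Algorithm 1, every $\varepsilon$-light $\mathbf f$ with $\|\mathbf f\|\le1$ admits vectors $\mathbf u_k$, each accepted by cell $k$, such that*

$$\sum_{k=0}^{K-1}\|\mathbf f[k]-\mathbf u_k\|^2\le4\tau^2.$$

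*Proof:* Take $c_1<\log2$, so that $\varepsilon<1$. Put $q=2+\log(1/\varepsilon)$ and $\Gamma=\varepsilon(q-1)=\varepsilon\log(e/\varepsilon)$.

*Step 1: A potential.* On $\mathbb C^N$ define

$$\|\mathbf z\|_\star^2=\sum_i\Big(\frac1L\sum_\ell|z_{i\ell}|^q\Big)^{2/q},\qquad\Phi(\mathbf z)=\frac{\|\mathbf z\|_\star^2}{2(q-1)}.$$

For $q\ge2$, the space $L^q$ satisfies $\|x+y\|_q^2+\|x-y\|_q^2\le2\|x\|_q^2+2(q-1)\|y\|_q^2$ [16]. Applying this in each bin shows that $\Phi(\mathbf z+x\mathbf w)-x^2\|\mathbf w\|_\star^2/2$ is concave in $x\in\mathbb R$. Since $\Phi$ is real-differentiable,

$$\Phi(\mathbf z+\mathbf w)\le\Phi(\mathbf z)+\Phi'(\mathbf z)[\mathbf w]+\tfrac12\|\mathbf w\|_\star^2.\tag{14}$$

Let $\boldsymbol\psi(k,\mathbf u)$ be the channel with taps $e(k\ell/K)\mathbf u$. Then

$$\|\boldsymbol\psi(k,\mathbf u)\|_\star=\|\mathbf u\|,\qquad\langle\mathbf f,\boldsymbol\psi(k,\mathbf u)\rangle=\sqrt K\langle\mathbf f[k],\mathbf u\rangle.$$

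Define the *prediction* $\boldsymbol\pi_k(\mathbf z)\in\mathbb C^{N_T}$ by

$$\Phi'(\mathbf z)[\boldsymbol\psi(k,\mathbf u)]=\operatorname{Re}\langle\boldsymbol\pi_k(\mathbf z),\mathbf u\rangle\quad\text{for all }\mathbf u.$$

The maps $\boldsymbol\pi_k$ depend on neither $\mathbf f$ nor the training. Set $\Psi(\mathbf z)=K^{-1/2}\operatorname{Re}\langle\mathbf f,\mathbf z\rangle-\Phi(\mathbf z)$. By (14),

$$\Psi(\mathbf z+\boldsymbol\psi(k,\mathbf u))-\Psi(\mathbf z)\ge\operatorname{Re}\langle\mathbf f[k]-\boldsymbol\pi_k(\mathbf z),\mathbf u\rangle-\tfrac12\|\mathbf u\|^2.\tag{15}$$

Because $\mathbf f$ is light, Hölder's inequality within each bin and Cauchy–Schwarz across bins give

$$|\langle\mathbf f,\mathbf z\rangle|\le\sqrt L\,\varepsilon^{1/2-1/q}\|\mathbf z\|_\star\le e\sqrt{L\varepsilon}\,\|\mathbf z\|_\star.$$

Maximizing over $\|\mathbf z\|_\star$ shows that $\Psi\le e^2\Gamma/2\le4\Gamma$ everywhere, while $\Psi(\mathbf 0)=0$. Lightness also gives $\|\mathbf f[k]\|\le\sqrt\varepsilon$ for every $k$.

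*Step 2: Encoding the channel.* Fix a $1$-net $\mathcal N$ of the unit sphere of $\mathbb C^{N_T}$ with $|\mathcal N|\le9^{N_T}$. For every $\mathbf y$, some $\mathbf w\in\mathcal N$ has $\operatorname{Re}\langle\mathbf y,\mathbf w\rangle\ge\|\mathbf y\|/2$.

Let $\gamma_m=2^{-m}\sqrt\varepsilon$. Starting from $\mathbf z=\mathbf 0$, run stages $m=1,2,\dots$ as follows. While some $k$ has $\|\mathbf f[k]-\boldsymbol\pi_k(\mathbf z)\|>\gamma_m$, choose $\mathbf w\in\mathcal N$ as above for this residual, add $\boldsymbol\psi(k,\gamma_m\mathbf w/2)$ to $\mathbf z$, and record the letter $(k,\mathbf w)$. When no such $k$ remains, record a separator and call the current state $\mathbf z_m$.

By (15), each correction in stage $m$ raises $\Psi$ by at least $\gamma_m^2/8$. Every stage therefore ends. If stage $m$ makes $\nu_m$ corrections, then $\sum_m\nu_m\gamma_m^2\le32\Gamma$. The word recorded through stage $m$ has length $\lambda_m=\sum_{i\le m}(\nu_i+1)$, and geometric summation gives

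$$\sum_m\lambda_m\gamma_m^2=\frac43\sum_m(\nu_m+1)\gamma_m^2\le44\Gamma.\tag{16}$$

Let $I_m$ be the set of cells $k$ for which $m$ is the first stage with $\|\boldsymbol\pi_k(\mathbf z_m)\|\ge(1+1/\tau)\gamma_m$. Since $\|\mathbf f[k]-\boldsymbol\pi_k(\mathbf z_m)\|\le\gamma_m$, every $k$ with $\mathbf f[k]\ne\mathbf 0$ lies in exactly one $I_m$. Moreover,

$$\gamma_m/\tau\le\|\mathbf f[k]\|\le6\gamma_m/\tau\qquad\text{for }k\in I_m.\tag{17}$$

For $m\ge2$, the upper bound follows from $\|\mathbf f[k]\|\le(2+1/\tau)\gamma_{m-1}$. For $m=1$, it follows from $\|\mathbf f[k]\|\le\sqrt\varepsilon$. The lower bound in (17) implies

$$\sum_m|I_m|\gamma_m^2\le\tau^2.\tag{18}$$

*Step 3: One event for all words.* Fix any word of length $\lambda$ that ends with its $m$-th separator. It determines $\mathbf z_1,\dots,\mathbf z_m$, and hence $I_m$, without reference to $\mathbf f$ or the training. Let $R$ count the cells $k\in I_m$ that reject $\boldsymbol\pi_k(\mathbf z_m)$.

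The screened cells are independent, so Lemma 3 gives $\mathbb E\,e^{aN_TR}\le2^{|I_m|}$. Put $Z=(L+1)(K9^{N_T}+1)$. By Markov's inequality,

$$aN_TR\le|I_m|+\lambda\log Z\tag{19}$$

except with probability $Z^{-\lambda}$. There are at most $(K9^{N_T}+1)^\lambda$ words of length $\lambda$. Hence (19) holds for all words simultaneously, except with probability $\sum_{\lambda\ge1}(L+1)^{-\lambda}=1/L$.

*Step 4: Summing the errors.* Assume this event, and encode an arbitrary light $\mathbf f$ with $\|\mathbf f\|\le1$. For $k\in I_m$, let $\mathbf u_k=\boldsymbol\pi_k(\mathbf z_m)$ if cell $k$ accepts this vector. In all other cases let $\mathbf u_k=\mathbf 0$, which every screened cell accepts. Writing $R_m$ for the number of rejections in $I_m$, we obtain from (16)–(19) that

$$\begin{aligned}\sum_k\|\mathbf f[k]-\mathbf u_k\|^2&\le\sum_m|I_m|\gamma_m^2+\frac{36}{\tau^2}\sum_mR_m\gamma_m^2\\&\le\tau^2+\frac{36}{aN_T}+\frac{36\cdot44}{a\tau^2}\cdot\frac{\Gamma\log Z}{N_T}.\end{aligned}$$

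The second term is at most $\tau^2$ for large $N_T$. For the third, $\log Z\le CN_T\Lambda$, and

$$\Gamma\Lambda=c_1\,\frac{\log\big(e\Lambda\log(2\Lambda)/c_1\big)}{\log2\Lambda}$$

tends to zero with $c_1$, uniformly in $\Lambda\ge1$. A small enough $c_1$ makes the third term at most $\tau^2$ as well. ■

**Theorem 2.** *For all $\rho,\delta\in(0,1)$ there exist $c,C>0$ such that the following holds when $N_T\ge C$ and $\rho N\le N_{tr}\le N_0$. With probability at least $1-1/L$, the design of Algorithm 1 is RIP$(S,\delta)$ for every*

$$S\le\frac{cN}{\Lambda\log2\Lambda}.$$

*If also $N_T\ge C\log L$, the same holds without screening, with probability at least $1-2/L$.*

*Proof:* Apply Lemma 4 with $\tau=\beta/(4B)$ and assume its conclusion. Choose $c$ so that $S\le S_0\varepsilon L$. Let $\mathbf X_0$ be the matrix obtained by moving each pilot frequency to the left endpoint of its cell. Then $\mathbf X_0\mathbf h$ consists of the blocks $\mathbf G_k\mathbf h[k]$.

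Let $\mathbf h$ be an $S$-sparse unit vector. The set $T$ of bins containing more than $\varepsilon L$ nonzero coefficients has $|T|\le S_0$. Setting these bins to zero leaves a light channel $\mathbf f$, and $\mathbf h[k]-\mathbf f[k]\in\mathbb C^T$ for every $k$.

Take the vectors $\mathbf u_k$ from Lemma 4, and let $\mathbf y_k$ be the orthogonal projection of $\mathbf h[k]$ onto $\mathbb C\mathbf u_k+\mathbb C^T$. Then $\|\mathbf y_k\|\le\|\mathbf h[k]\|$ and $\|\mathbf h[k]-\mathbf y_k\|\le\|\mathbf f[k]-\mathbf u_k\|$. Acceptance and admissibility give

$$\big|\mathbf h[k]^H\mathbf W_k\mathbf h[k]\big|\le\beta\|\mathbf h[k]\|^2+2B\|\mathbf h[k]\|\,\|\mathbf f[k]-\mathbf u_k\|.$$

Summing over $k$ and using Cauchy–Schwarz yields

$$\big|\|\mathbf X_0\mathbf h\|^2-1\big|\le\beta+4B\tau=\delta/4.\tag{20}$$

It remains to restore the true frequencies. For a pilot $p$ in cell $k$, write $\theta_p=k/K+\xi_p$ with $0\le\xi_p<1/K$. Let $\mathbf D=\operatorname{diag}(-j2\pi L\xi_p)$, so that $\|\mathbf D\|\le2\pi/\kappa$. Expanding $e(-\ell\xi_p)$ in a power series gives

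$$\mathbf X\mathbf h-\mathbf X_0\mathbf h=\sum_{m\ge1}\frac{\mathbf D^m\mathbf X_0\mathbf h^{(m)}}{m!},\qquad\mathbf h^{(m)}_\ell=(\ell/L)^m\mathbf h_\ell.$$

Each $\mathbf h^{(m)}$ is $S$-sparse and has norm at most one. By (20), the sum has norm at most $2(e^{2\pi/\kappa}-1)\le\delta/12$. Therefore $\big|\|\mathbf X\mathbf h\|-1\big|\le\delta/3$, which gives RIP$(S,\delta)$.

Finally, if $N_T\ge C\log L$, all unscreened cells are admissible except with probability $Ke^{-aN_T}\le1/L$. Conditioned on this event, the unscreened design has the law of Algorithm 1. ■

### C. The Antenna Threshold

Let $S^\star$ be the largest $S$ for which some design with $N_{tr}$ pilots is RIP$(2S,0.3)$. Let $\mathcal E^\star$ be the infimum, over designs and estimators, of the worst-case squared error on $\mathcal H(r,s)$ when $\sigma=0$.

**Corollary 1.** *Fix $0<\rho\le1/2$ and $0<s\le1$. Suppose that $\rho N\le N_{tr}\le\min\{(1-\rho)N,N_0\}$ and that $N_T$ exceeds a constant depending on $\rho$. Then, with $c,C$ depending only on $\rho$,*

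$$\frac{cN}{\Lambda\log2\Lambda}\le S^\star\le\frac{CN}{\Lambda^{0.3}}.\tag{21}$$

*Along any sequence of such systems, the following are equivalent:*

*(a) $N_T=\Omega(\log L)$;*

*(b) $S^\star=\Omega(N)$;*

*(c) $\mathcal E^\star=O(r^2N^{1-2/s})$.*

*Proof:* The bounds (21) follow from Theorems 1 and 2. Rounding to an integer is harmless, since $N/(\Lambda\log2\Lambda)$ is at least an absolute constant times $N_T$. Statement (a) says that $\Lambda$ is bounded, so (21) shows that (a) and (b) are equivalent.

By (10), (c) implies (a). If (b) holds, apply (3) with $S=S^\star$. The $\ell_1$ tail of a channel in $\mathcal H(r,s)$ is at most $NrS^{-1/s}$, so the squared error is $O(r^2N^2S^{-1-2/s})=O(r^2N^{1-2/s})$. ■

The rate in (c) is also the optimum for unstructured matrices with this many rows. Gaussian matrices attain it through (3), and the argument for (10), applied to any nonzero null vector, gives the lower bound $r^2N^{1-2/s}$.

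These results have three further consequences.

(i) *The polynomial design can be order-optimal for large arrays.* When $N_{tr}\le N$, the condition in [3, Lemma 1] permits only $S=O(\sqrt L)$, whatever the number of antennas. Take a prime $N_0\equiv2\pmod3$ and evaluate the polynomial $m^3$ at all $N_0$ points. The design of [3] is then exactly the unscreened design above with $N_{tr}=N_0$. If $\rho N\le N_0\le N$ and $N_T\ge C\log L$, Theorem 2 raises its guarantee to $S=\Omega(N_TL)$.

(ii) *Small arrays cannot be repaired by a better design.* If $N_T=o(\log L)$, then saving any fixed fraction of the $N$ least-squares pilots forces $S^\star=o(N)$. This covers random tones, optimized tones, and the shifted Alltop training suggested in [3].

(iii) *The obstruction persists at lower pilot fractions.* Suppose $L\le N_{tr}\le N/2$, and apply Theorem 1 with $\eta=1/2$ to the channels confined to $\lceil2N_{tr}/L\rceil$ angular bins. Then RIP$(2S,0.3)$ requires

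$$N_{tr}\ge c\,S^{10/13}(L\log L)^{3/13},$$

with an absolute constant $c>0$.

## VI. Conclusion

When the number of pilots is a fixed fraction, less than one, of the channel dimension, MIMO-OFDM training can match unstructured compressed sensing in order exactly when $N_T=\Omega(\log L)$. The necessity holds for every design and every estimator. The sufficiency needs only enough subcarriers, nearly equispaced tones and random binary training. The results are asymptotic, and their constants are too large for numerical design. Below the threshold, (21) places the loss between $\Lambda^{0.3}$ and $\Lambda\log2\Lambda$; the exact exponent remains open.
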